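# Local Contractions on Random Graphs: A Short Proof for a Modified Algorithm and a Counterexample to the Original Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding connected components is a basic task in massively parallel computation, and $O(\log n)$ rounds suffice on every graph. Łącki, Mirrokni and Włodarczyk stated that their algorithm LocalContraction, with an auxiliary step called MergeToLarge, needs only $O(\log\log n)$ rounds on random graphs that contain $G(n,p)$, for $p\ge C\ln n/n$ and a constant $C>4$.

We give a short, self-contained proof of this round bound for the same class of graphs, with linear communication per round, but with a different auxiliary step. We also show that some change to the statement is unavoidable. The class allows the edges added to $G(n,p)$ to depend on $G(n,p)$. For one such distribution, the original algorithm with its original parameters needs $\Omega((\log n)^{1/3})$ rounds with high probability. We do not settle the behavior of MergeToLarge when the added edges are independent of $G(n,p)$.

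## 1 Introduction

In the Massively Parallel Computation (MPC) model, the main cost of an algorithm is its number of communication rounds. For connected components, the worst-case bound of $O(\log n)$ is conjectured to be optimal when machines have strongly sublinear memory. In experiments, however, simple contraction algorithms stop after a handful of phases.

To account for this, Łącki, Mirrokni and Włodarczyk [ŁMW18] studied the class $\mathcal G(n,p)$ of random graphs that contain $G(n,p)$. Their main result, Theorem 5.5, says that LocalContraction with the MergeToLarge step contracts such graphs in $O(\log\log n)$ rounds. Its proof argues that each contracted graph again contains a random graph, with roughly squared average degree. This requires keeping track of which edges the algorithm has examined.

Our aim is a proof of the $O(\log\log n)$ bound that needs no such bookkeeping.

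### 1.1 Our contributions

We do not prove Theorem 5.5 of [ŁMW18] verbatim, because **it is false for the class as defined there**. Let $p=C\ln n/n$ for any constant $C$. We construct a distribution in $\mathcal G(n,p)$ on which LocalContraction with MergeToLarge runs for $\Omega((\log n)^{1/3})$ phases (Theorem 6.1). This holds whenever all thresholds of the step are at least $2$ and the first is at most $n^{1/4}$, which includes the choice made in [ŁMW18].

We therefore replace MergeToLarge by another constant-round step, which we call MergeUp. Unlike MergeToLarge it adds edges, though only $o(n)$ in total. The class of inputs, the density assumption, the round bound and the polynomially small failure probability all stay as in [ŁMW18] (Theorem 5.2).

The proof uses only that the input has small diameter. Each node carries a level $h(v)\le L=O(\log\log n)$, and we give the edge $uv$ the length $2^{-h(u)-h(v)}$. Every MergeUp step multiplies the distance between non-adjacent nodes by at most $7/8$. Distances start at $O(\log n)$ and no edge is shorter than $4^{-L}$, so after $O(\log\log n)$ steps every component is a clique.

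In our counterexample the added edges depend on the underlying random graph. If they are required to be independent of it, or are absent, we neither prove nor refute the bound for MergeToLarge. Our bound for MergeUp covers these inputs too.

### 1.2 Related work

Andoni et al. [ASS+18] combined edge insertion with doubly exponentially growing budgets to obtain $O(\log D\cdot\log\log n)$ rounds for graphs of diameter $D$. Assadi, Sun and Weinstein [ASW19] obtained $O(\log\log n+\log(1/\lambda))$ rounds for sparse graphs with spectral gap $\lambda$, by a reduction to random graphs.

The closest work is by Behnezhad et al. [BDE+19], who achieved $O(\log D+\log\log_{m/n}n)$ rounds. Their result already implies that some algorithm handles $\mathcal G(n,p)$ in $O(\log\log n)$ rounds, and MergeUp is a pared-down form of their algorithm. The following ideas are theirs: per-node levels, shortcuts within a level, relabeling to a higher neighbor, an initial reduction of the number of nodes, and a potential along a path. Promoting every node with a small probability appears in the work of Liu, Tarjan and Zhong [LTZ20]. The deterministic algorithms of [CC22, FGG22] derandomize [BDE+19].

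Our upper bound contributes a simpler analysis. The proof in [BDE+19] groups iterations into fours, tracks active and saturated vertices, and passes coins between the vertices of an evolving path. The ends of that path need separate care, as pointed out in [LTZ20]. Here the middle node of a two-edge path pays for its shortcut, and the potential is an ordinary weighted distance. The progress argument then reduces to three cases (Lemma 4.3). We do not recover the refinement $\log\log_{m/n}n$.

### 1.3 Organization of the paper

Section 2 fixes the notation and the model, and Section 3 describes the algorithm. Section 4 analyzes it on arbitrary graphs, and Section 5 deduces the bound for random graphs. Section 6 contains the counterexample, which the upper bound does not use.

## 2 Preliminaries

The input graph has $n$ vertices and $m$ edges, and $n$ is assumed to be large. An event holds *with high probability* (w.h.p.) if it fails with probability $n^{-\omega(1)}$. The set $N(v)$ consists of $v$ and its neighbors, and $N(U)=\bigcup_{v\in U}N(v)$.

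*Merging* a set of vertices replaces them by one vertex, their *image*, and discards loops and repeated edges. Vertices of the intermediate graphs are called *nodes*. An isolated node represents a finished component, so we set it aside and no longer count it.

**Definition 2.1** ([ŁMW18, Definition 5.1]). A random graph $G$ on $n$ vertices belongs to the class $\mathcal G(n,p)$, written $G\sim\mathcal G(n,p)$, if it can be coupled with $R\sim G(n,p)$ so that $E(R)\subseteq E(G)$ almost surely.

### 2.1 Massively Parallel Computation Model

An input of size $N=m+n$ is spread over machines with $O(N^\gamma)$ words each and $O(N)$ words in total, for a constant $\gamma>0$. In one round a machine computes locally, and then sends and receives $O(N^\gamma)$ words. We use the fact that sorting $O(N)$ items and computing their prefix sums take $O(1)$ rounds [GSZ11].

## 3 The algorithm

**LocalContraction** [ŁMW18]. In each phase, every node draws an independent uniform *hash* from $[0,1]$. The *label* of $v$ is the node of smallest hash in $N(N(v))$. Nodes with equal labels are merged.

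We equip each node with a *level* $h(v)$, initially $0$. A node created by LocalContraction takes the highest level among its members. Set
$$\beta_0=\ln^3 n,\qquad \beta_{i+1}=\beta_i^{1.1},\qquad \nu_i=n/\beta_i^5,$$
and let $L$ be the first index with $\beta_L\ge n^{1/7}$. Then $\beta_L<n^{1.1/7}$, so
$$L=O(\log\log n)\qquad\text{and}\qquad n^{3/14}\le\nu_L\le\beta_L^2. \tag{1}$$

**MergeUp step.** Once at most $\nu_0$ nodes remain, every phase ends with the following three operations. Each is performed by all nodes simultaneously.

1. *Shortcut.* Let $S(v)=\{u\in N(v):h(u)=h(v)\}$. If $|S(v)|\le\beta_{h(v)}^2$, then $v$ adds edges to make $S(v)$ a clique.
2. *Promote.* Each node of level $i<L$ moves to level $i+1$, independently with probability $1/\beta_i$.
3. *Merge.* Each node $v$ takes as its label a node of highest level in $N(v)$, breaking ties arbitrarily. Nodes with equal labels are merged, and the new node gets the level of that label.

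No operation joins two components or splits one. Also, the image of a node never has a lower level than the node itself.

Computing labels and merging are done by sorting and prefix sums. For the shortcuts, prefix sums reserve a slot for each pair in each set $S(v)$ within budget, and sorting delivers the two endpoints to the slot. So a phase takes $O(1)$ rounds as long as the number of edges and slots is $O(m+n)$, which we verify in Theorem 4.4.

## 4 Main properties of the algorithm

We first show that MergeUp starts early. The following lemma is a concentrated version of the expectation bound in [ŁMW18, Lemma 4.1].

**Lemma 4.1.** *On a graph with $k$ nodes, none of them isolated, a phase of LocalContraction leaves at most $0.8k$ nodes with probability $1-e^{-\Omega(k)}$.*

*Proof.* A minimal set of edges covering all nodes forms disjoint stars. Cut each star into groups of two or three nodes, so that nodes of one group are within distance two of each other. Call a node *low* if its hash is below $1/2$. For a group $g$, let $Z_g$ be its number of low nodes if it has any, and $|g|$ otherwise.

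In a group with a low node, every member receives a low label. Hence there are at most $\sum_g Z_g$ distinct labels. The variables $Z_g$ are independent, lie in $[0,3]$, and satisfy $\mathbb E[Z_g]\le(\frac12+\frac14)|g|$. Hoeffding's inequality gives the claim. ∎

We say that a node *rises* in a MergeUp step if its image has a higher level than the node had when the step began. A node with a neighbor of higher level always rises. Let $T=\lfloor\sqrt{\beta_0}/2\rfloor=\Theta(\log^{3/2}n)$.

**Lemma 4.2.** *W.h.p. the following hold throughout the first $T$ MergeUp steps.*

*(a) For each $i$, at most $\nu_i$ nodes have level $i$.*

*(b) In each step, every node $v$ rises or makes $S(v)$ a clique.*

*Proof.* (a) In a merge, distinct new nodes inherit their levels from distinct old nodes. So only promotions can increase the number of nodes on a level, and the claim holds for $i=0$.

For each $i<L$, draw the promotion coins of level $i$ in advance as one sequence, and use them in order. The expected number of successes among the first $\lfloor T\nu_i\rfloor$ coins is at most $T\nu_i/\beta_i\le\nu_{i+1}/2$. By the Chernoff bound and (1), w.h.p. there are at most $\nu_{i+1}$ successes, for every $i$. If the claim holds for level $i$, then no further coins of that level are used, so it holds for level $i+1$.

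(b) Suppose $v$ has level $i$ and $|S(v)|>\beta_i^2$. The case $i=L$ is excluded by (a) and (1). For $i<L$, the node $v$ rises unless no member of $S(v)$ is promoted. That has probability at most $e^{-\beta_i}\le e^{-\ln^3n}$. Take a union bound over nodes and steps. ∎

The main argument is deterministic. Give each edge $uv$ the *length* $2^{-h(u)-h(v)}$, and let $\delta(s,t)$ be the least total length of a path from $s$ to $t$. Since levels never drop, no operation increases these distances.

**Lemma 4.3.** *Consider a MergeUp step satisfying (b). If $s$ and $t$ are distinct non-adjacent nodes of one component, then the distance between their images is at most $\frac78\delta(s,t)$.*

*Proof.* We claim that any two-edge path $u,v,x$ yields a walk between the images of $u$ and $x$ with at most $3/4$ of its length. By symmetry, assume $h(u)\le h(x)$.

- If $v$ rises, both edges lose at least half of their length.
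- If $h(u)<h(v)$, then $u$ rises. So $uv$, which is at least as long as $vx$, loses at least half of its length.
- Otherwise $h(v)\le h(u)\le h(x)$ and $v$ does not rise, so the three levels are equal. By (b), the edge $ux$ is present after the shortcut operation, and it has half the length of the path.

Now take a shortest path from $s$ to $t$, with edges $e_1,\dots,e_r$, where $r\ge2$. Every edge is covered by at least one of the two pairings
$$(e_1,e_2),(e_3,e_4),\dots\qquad\text{and}\qquad(e_2,e_3),(e_4,e_5),\dots.$$
So one of them covers at least half of the total length. Applying the claim to its pairs saves at least $\frac18\delta(s,t)$. ∎

**Theorem 4.4.** *Suppose every component of the input has diameter at most $D$, where $1\le D\le n$. W.h.p., LocalContraction with MergeUp adds $o(n)$ edges in total and reduces every component to one node in $O(\log D+\log\log n)$ rounds.*

*Proof.* By Lemma 4.1, w.h.p. at most $\nu_0=n/\ln^{15}n$ nodes remain after $O(\log\log n)$ phases. At that point all levels are $0$, so all distances within components are at most $D$.

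Assume the conclusions of Lemma 4.2, and let $\tau$ be the least integer with $(7/8)^\tau D<4^{-L}$. Then $\tau=O(\log D+\log\log n)$, so $\tau\le T$. Suppose that two nodes of one component still have distinct non-adjacent images after $\tau$ MergeUp steps. Then Lemma 4.3 applied to them in every step, so their distance is below $4^{-L}$. This is impossible, as every edge has length at least $4^{-L}$. Hence every component is a clique, and the next phase merges it into one node.

By (a), the nodes of level $i$ generate at most $\nu_i\beta_i^4\le n/\beta_0$ pairs in one step. The total over all levels and steps is at most $T(L+1)n/\beta_0=o(n)$. In particular, every phase takes $O(1)$ rounds. ∎

## 5 $O(\log\log n)$ round convergence in random graphs

It remains to bound the diameter, which we do by the standard expansion argument. The density assumption below is that of [ŁMW18, Lemma 5.4], imposed on each component.

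**Lemma 5.1.** *Fix $c>0$. If $k\le n$ and $kp\ge(4+4c)\ln n$, then $G(k,p)$ is connected and has diameter $O(\log n)$, except with probability $O(\frac kn\, n^{-c})$.*

*Proof.* Suppose a set $S$ of size $s$, with $1\le s\le k/2$, has $|N(S)|\le4s/3$. Then, apart from some $\lfloor s/3\rfloor$ vertices, no vertex outside $S$ is adjacent to $S$. This leaves at least $k/3$ non-neighbors. So such a set exists with probability at most
$$\sum_{s\ge1}\left(k^{4/3}e^{-pk/3}\right)^s\le\sum_{s\ge1}\left(\frac kn\,n^{-c}\right)^{4s/3}=O\!\left(\frac kn\,n^{-c}\right).$$
If there is none, every ball grows by a factor of $4/3$ per hop until it holds more than $k/2$ vertices. Any two balls of that size meet. ∎

**Theorem 5.2.** *Fix $c>0$. Let $G$ be an $n$-vertex disjoint union of graphs $G_j\sim\mathcal G(n_j,p)$, where $n_jp\ge(4+4c)\ln n$ for all $j$. With probability $1-O(n^{-c})$, LocalContraction with MergeUp reduces each $G_j$ to a single node in $O(\log\log n)$ rounds, using $O(m)$ communication per round.*

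*Proof.* Adding edges cannot increase the diameter. Since $\sum_jn_j=n$, Lemma 5.1 shows that with probability $1-O(n^{-c})$ every $G_j$ is connected and has diameter $O(\log n)$. In that case $m\ge n/2$, and Theorem 4.4 gives the claim. ∎

## 6 Lower bound for MergeToLarge

We first recall the step from [ŁMW18].

**MergeToLarge step.** In phase $i$, a node formed by LocalContraction is *large* if it has at least $\alpha_i$ members from the start of that phase. Its *priority* is the $\alpha_i$-th largest hash of these members. Every node $v$ with a large node in $N(N(v))$ *picks* the one of highest priority and is merged with it.

A picked node may itself pick another node, so the merge can be read in three ways.

- **(A)** Every node is united with its pick, and chains of picks collapse.
- **(B)** Nodes with the same pick are merged.
- **(C)** Large nodes stay in place, and the other nodes join their picks.

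**Theorem 6.1.** *Fix $C>0$ and one of the readings (A), (B), (C). Let $p=C\ln n/n$, and let $\alpha_i\ge2$ be integers with $\alpha_1\le n^{1/4}$. There is a connected random graph $G\sim\mathcal G(n,p)$ on which LocalContraction with MergeToLarge w.h.p. needs $\Omega((\log n)^{1/3})$ phases.*

In [ŁMW18] the thresholds start at $np/4$ and then grow, so this contradicts Theorem 5.5 there. The proof of Lemma 5.4 in that paper treats the edges between clusters as unexamined once the clusters are known. But the clusters depend on all edges of $G$, and the added edges can align them with the random ones.

We will use the added edges so that the first phase produces many long paths. Each path has a small chance of shrinking very slowly, and there are enough paths for this to happen to one of them. Call a path *bare* if all its nodes have degree two in the graph.

**Lemma 6.2.** *Let $v_1,\dots,v_r$, with $r\ge15$, be a bare path at the start of a phase with $\alpha_i\ge2$. If the hashes decrease along it, then $v_6,\dots,v_{r-9}$ stay unmerged and form a bare path after the phase.*

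*Proof.* For $3\le j\le r-2$, the label of $v_j$ is $v_{j+2}$. For $3\le j\le r-6$, only $v_j,\dots,v_{j+4}$ can receive this label, and their labels are distinct. So LocalContraction leaves $v_3,\dots,v_{r-6}$ unmerged, and none of them is large. Consequently $v_5,\dots,v_{r-8}$ neither pick nor are picked, and the inner nodes of this path keep degree two. ∎

Set $k=\lfloor(\ln n)^{1/3}\rfloor$, $\Delta=\lceil\ln^2n\rceil$ and $M=\lfloor n^{1/4}\rfloor$.

**Lemma 6.3.** *Fix a reading and an integer $2\le\alpha_1\le n^{1/4}$. Every $n$-vertex graph $R$ of maximum degree at most $\Delta$ has a connected supergraph $G$ on the same vertices such that, w.h.p., the first phase leaves at least $M/2$ disjoint bare paths with $k/5-O(1)$ nodes each.*

*Proof.* Let $K=2\Delta$. Put $b=K^5$ under reading (A), and $b=1$ otherwise. All congruences below are modulo $5$. Define $w_1=\alpha_1$ and
$$w_{j+1}=\begin{cases}Kw_j&\text{if } j\equiv0,1,\\ K^{11}w_j&\text{otherwise.}\end{cases}$$

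*The graph.* We form $M$ *arms*. An arm has layers $1,\dots,k$, and a layer has $b$ *cells*, indexed $1,\dots,b$. Give each cell of layer $j$ its own $w_j$ *seed* vertices, so that any two seeds are at distance more than $2k$ in $R$. A greedy choice works, because we need at most $n^{1/2+o(1)}$ seeds and each one excludes $n^{o(1)}$ vertices.

Consider a vertex at distance $i\le k-j$ in $R$ from a seed of layer $j$. We place it in layer $j+i$ of the seed's arm, in the cell with the seed's index. The vertices not placed in this way form the *core*, which is non-empty. Since $w_{j+1}\ge2\Delta w_j$, a cell of layer $j$ has between $w_j$ and $2w_j$ vertices. Layers $1,\dots,j$ of an arm have at most $4bw_j$ vertices in total.

Each layer $j\equiv0$ forms one *bag*. In the other layers, each cell is a bag. The core is also a bag. The graph $G$ has the following edges:

- every bag is a clique;
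- bags in consecutive layers of an arm are completely joined if they contain cells of the same index;
- every layer $k$ is completely joined to the core.

The graph $G$ is connected. It contains $R$, because an edge of $R$ changes the distance to a seed by at most one and never joins vertices placed by different seeds.

*Typical hashes.* Write $\alpha=\alpha_1$, and let $\pi(X)$ be the $\alpha$-th largest hash in $X$. For disjoint sets $X,Y$ with at least $\alpha$ vertices each,
$$\Pr[\pi(X)>\pi(Y)]\le4\,(|X|/|Y|)^2. \tag{2}$$
Indeed, this event forces $X$ to hold at least $\alpha$ of the $2\alpha-1$ largest hashes of $X\cup Y$, and hence at least $\binom\alpha2$ pairs of them. The expected number of such pairs is at most $\binom{2\alpha-1}2(|X|/|Y|)^2$, so Markov's inequality gives (2).

Call an arm *typical* if the following hold for all $j$ for which the layers mentioned exist.

1. The smallest hash of layers $1,\dots,j$ lies in layer $j$.
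2. If $j\equiv3,4$, every cell of layer $j$ contains a hash smaller than all hashes in earlier layers.
3. The value of $\pi$ on layer $j+1$ exceeds its value on layer $j$.
4. If $b>1$ and $j\equiv0$, the value of $\pi$ on layer $j$ exceeds its value on every cell of layers $j+1$ and $j+2$.

For a given $j$, the size bounds show that the first two conditions fail with probability at most $4/K$ and $4b^2/K^{11}\le4/K$, respectively. By (2), the last two fail with probability at most $16/K^2$ and $8b(2K^2/b)^2=32/K$. So an arm is typical with probability $1-O(k/K)=1-o(1)$. These events are independent for different arms, so w.h.p. at least $M/2$ arms are typical.

*The first phase.* Consider a typical arm. Labels and picks reach only two hops, so the rest of the graph affects them only in the last $O(1)$ layers. We ignore those layers.

By conditions 1 and 2, a vertex of layer $j$ takes its label from layer $j+2$. If $j\equiv1,2$, the label is the vertex of smallest hash in the cell with the same index. Otherwise it is the vertex of smallest hash in the whole layer. So each cell of a layer $j\equiv1,2$ becomes a node, and each other layer $j$ becomes a single node $x_j$. All these nodes are large, and their priorities are given by $\pi$.

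If $b=1$, these nodes form a path with increasing priorities, by condition 3. Under (B) each picks the node two places further on, so their picks are distinct. Under (C) none of them moves. In both cases the path survives.

Under (A), let $j\equiv0$. The value of $\pi$ on a cell is at most its value on the whole layer. Conditions 3 and 4 therefore determine the picks:

- the cells of layer $j+1$ pick $x_{j+3}$;
- the cells of layer $j+2$ pick $x_{j+4}$;
- the nodes $x_{j+3}$, $x_{j+4}$ and $x_{j+5}$ all pick $x_{j+5}$.

Hence each block of layers $j+1,\dots,j+5$ becomes a node of its own, and these nodes form a path.

In every case, removing the two ends leaves a bare path with at least $k/5-O(1)$ nodes. ∎

*Proof of Theorem 6.1.* Sample $R\sim G(n,p)$. Its maximum degree exceeds $\Delta$ with probability at most $n(enp/\Delta)^\Delta=n^{-\omega(1)}$. In that case let $G$ be the complete graph, and otherwise take $G$ from Lemma 6.3. Since $G$ always contains $R$, we have $G\sim\mathcal G(n,p)$.

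W.h.p. the first phase leaves at least $M/2$ disjoint bare paths, each with between $k/5-O(1)$ and $k$ nodes. In any later phase, the hashes decrease along a surviving path with probability at least $1/k!$. Given the past, these events are independent for different paths. When the event occurs, the path loses only $14$ nodes, by Lemma 6.2.

Each path therefore survives $\lfloor k/100\rfloor$ further phases with probability at least $k^{-k^2}=n^{-o(1)}$. The probability that none survives is at most $\exp(-n^{1/4-o(1)})$. As long as one survives, the algorithm has not finished. ∎
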